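# A SHORT PROOF OF THE QUASI-CONCAVITY THEOREM FOR ACTIVE CONSTRAINTS IN FLEXIBILITY ANALYSIS

Claude

*Autonomous unpublished manuscript*

**Abstract**—A short proof is given of the theorem of Grossmann and Floudas that underlies the active constraint strategy for nonlinear flexibility analysis. The setting is theirs: the control variables are free, and a fixed set of constraints is active at an optimum of its own min–max problem throughout a convex parameter set. It is shown that if these constraints are jointly quasi-concave in the controls and parameters, then their feasibility function is quasi-concave. The proof is one application of the inequality that defines quasi-concavity. The additional hypothesis of strict quasi-convexity in the original theorem is not needed.

**Scope**—The active constraint strategy of Grossmann and Floudas [1] replaces a max–min–max problem by one nonlinear program for each candidate set of active constraints. Its global guarantees come from Theorem 2 of [1], which states that the feasibility function of an active set inherits quasi-concavity from its constraints. The other two theorems of that paper take this conclusion as their hypothesis, so Theorem 2 is regarded here as the main theorem.

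The difficulty is that the feasibility function involves a maximum over constraints, and a maximum of quasi-concave functions need not be quasi-concave. This paper will show that the difficulty disappears if the control variables are extrapolated rather than interpolated.

**Conclusions and Significance**—For a set of jointly quasi-concave constraints that remains active, the theorem follows directly from the meaning of activity. Uniqueness of the optimal control, case distinctions, continuity and derivatives play no part. Quasi-convexity is used only if activity is to be recognized from the Kuhn–Tucker conditions, and the short classical argument for that step is included. The consequences for the subproblems of the strategy are also derived. They are statements of global optimality: an example shows that the optimal parameter point need not be unique.

## INTRODUCTION

Two questions are commonly asked about a process design with uncertain parameters:

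(1) The *feasibility test* of Halemane and Grossmann [2] asks whether the controls can be adjusted to satisfy all specifications at every point of a given parameter set.

(2) The *flexibility index* of Swaney and Grossmann [3] measures how far a parameter box can be expanded about a nominal point before this becomes impossible.

Grossmann and Floudas [1] decomposed both problems according to the constraints that limit operation. They then gave conditions under which each subproblem has a quasi-concave feasibility function.

Their theorem and its proof will be reviewed first. Two properties of active sets will then be isolated, and the new argument will be explained geometrically and followed by two examples. The complete proof is in Appendix A. Appendix B connects it with the Kuhn–Tucker description of active sets.

## REVIEW OF PREVIOUS WORK

The design is fixed throughout and is omitted from the notation. Let $z\in\mathbb R^{n_z}$ be the vector of controls, and let the parameters $\theta$ range over a convex set $T$. The specifications are $f_j(z,\theta)\le 0$ for $j$ in a finite set $J$. As in [1], bounds on the controls are counted among the $f_j$. The feasibility function and the feasibility measure are

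$$\psi(\theta)=\min_z\max_{j\in J}f_j(z,\theta),\qquad \chi=\max_{\theta\in T}\psi(\theta).\tag{1}$$

With the $k$th active set $AS(k)\subseteq J$, Grossmann and Floudas associate the function

$$\psi^k(\theta)=\inf_{z,u}\{u\mid f_j(z,\theta)=u,\ j\in AS(k)\}.\tag{2}$$

Their Theorem 2 asserts that $\psi^k$ is quasi-concave when the constraints of the active set satisfy two hypotheses:

(H1) each $f_j$ is jointly quasi-concave in $(z,\theta)$;

(H2) each $f_j$ is strictly quasi-convex in $z$ for fixed $\theta$.

The proof in [1] has two parts. The first uses (H2) to show that the optimal control is unique. The second interpolates between the optimal points at two parameter values, obtaining a point $(z^3,\theta^3)$, and distinguishes whether or not $z^3$ is optimal at $\theta^3$. When it is not, the proof asserts that $f_j(z^3,\theta^3)<\psi^k(\theta^3)$ for some $j$. This requires a further argument that is not given there, since non-optimality directly yields only a constraint with the opposite inequality.

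Floudas *et al.* [4] later treated general nonconvex constraints by global optimization. Subsequent developments are reviewed by Grossmann *et al.* [5], and Wedemeyer *et al.* [6] give a recent discussion of the limits of active set methods. No other proof of the theorem is known to the present author.

The closest related theories are those of concave optimal value functions (Fiacco and Kyparisis [7]) and of basic solutions in reverse convex programming (Hillestad and Jacobsen [8]). The geometric fact behind the proof below is standard: convex sets with a common point have a star-shaped union. The contribution here is its application to $\psi^k$.

## ACTIVE CONSTRAINTS AND THE FEASIBILITY FUNCTION

The set $AS(k)$ is *active at* $\theta$ if its own min–max problem,

$$\min_{z,u}\{u\mid f_j(z,\theta)\le u,\ j\in AS(k)\},\tag{3}$$

has an optimal solution at which all its constraints hold with equality. Constraints outside $AS(k)$ are ignored, as they are in the subproblems of [1].

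The feasible set of (2) is then a subset of that of (3) and contains an optimal solution of (3). Hence the optimal value of (3) is $\psi^k(\theta)$. With $j$ ranging over $AS(k)$, this gives:

$$\text{some } z \text{ satisfies } f_j(z,\theta)=\psi^k(\theta)\text{ for every } j;\tag{4a}$$

$$\text{every } z \text{ satisfies } f_j(z,\theta)\ge\psi^k(\theta)\text{ for some } j.\tag{4b}$$

Activity on $T$ is not an added hypothesis. At arbitrary parameter values, part (a) of the proof in [1] takes $\psi^k$ to be the min–max value (3), and part (b) takes it to be the common value of the constraints.

In computations, active sets are selected through the Kuhn–Tucker conditions

$$f_j(z,\theta)=u,\qquad \lambda_j\ge0,\qquad \sum_j\lambda_j=1,\qquad \sum_j\lambda_j\nabla_z f_j(z,\theta)=0,\tag{5}$$

where again $j\in AS(k)$. The rank assumption of [1], that any $n_z$ of the gradients are linearly independent, makes each gradient nonzero. Proposition 1 in Appendix B shows that under (H2), a solution of (5) with nonzero gradients is optimal for (3). Both descriptions of an active set are therefore covered.

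## QUASI-CONCAVE CONSTRAINT FUNCTIONS

The result proved in Appendix A (Theorem 1) is as follows.

*If $AS(k)$ is active throughout $T$ and (H1) holds on $\mathbb R^{n_z}\times T$, then $\psi^k$ is quasi-concave on $T$.*

For a geometrical interpretation, take two parameter points $\theta^1,\theta^2$ and let $c$ be the smaller of the two values of $\psi^k$. By (H1), the regions $\{f_j\ge c\}$ in the $z$–$\theta$ space are convex. By (4a), they have a common point $P$ in the slice $\theta=\theta^2$. By (4b), they together cover the slice $\theta=\theta^1$.

Their union therefore contains every segment from $P$ to the slice $\theta=\theta^1$. These segments fill all the intermediate slices. Hence at no intermediate parameter value can a control bring all the constraints below $c$.

Table 1 compares this argument with the earlier one.

**Table 1. Ingredients of the two proofs**

| | Proof in [1] | Appendix A |
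|---|---|---|
| Hypotheses on the active constraints | (H1), (H2) | (H1) |
| Uniqueness of the optimal control | Proved first | Not used |
| Optimal controls selected | Three | One |
| Cases | Two | One |
| Upper bound on a constraint at a non-optimal control | Needed | Not used |

The removal of (H2) also settles an ambiguity. The strict inequality in (H2) may be required only for points with different function values, as in Bazaraa and Shetty [9]. It may instead be required for all distinct points, as the uniqueness argument in [1] needs.

In the latter sense, (H1) and (H2) make $f_j$ injective in $z$: at the midpoint of two controls with the same value, $f_j$ would be both below that value and not below it. For continuous constraints this forces $n_z\le1$. Theorem 1 covers both readings and any number of controls.

### Example 1

Activity cannot be omitted, either here or in [1]. The functions $f_1=z$ and $f_2=2z-\theta^2$ satisfy (H1) and (H2). Formula (2) gives $\theta^2$, which is not quasi-concave on $[-1,1]$. This pair is not an active set, since (3) is unbounded and (5) has no solution.

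With one control, two derivatives of opposite sign guarantee the multipliers in (5). With several controls, signs provide only a screening test. Consider

$$f_1=2z_1-z_2,\qquad f_2=-z_1+2z_2,\qquad f_3=z_1+z_2-\theta^2.$$

The gradients in $z$ have the same signs as $(1,-2)$, $(-2,1)$ and $(1,1)$, which sum to zero. Nevertheless (5) has no solution, and (2) again gives $\theta^2$.

### Example 2

Theorems 1 and 3 of [1] describe the solutions of the subproblems as unique and global. Uniqueness cannot refer to the parameter point. The constraints

$$f_1=z+\theta_1-1,\qquad f_2=-z+\theta_1-1$$

satisfy (H1) and (H2), are active everywhere, and give $\psi^k(\theta_1,\theta_2)=\theta_1-1$. Every point $(1,\theta_2)$ with $|\theta_2|\le1$ maximizes $\psi^k$ on $[-1,1]^2$. The same points are critical for the flexibility index with nominal point $0$ and unit deviations. Corollary 1 in Appendix A states the conclusions that do hold.

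## DISCUSSION

The earlier proof starts from optimal controls at the two end points, and must then compare their average with the optimum at the intermediate point. The present proof starts from a control at the intermediate point and projects it to one end point. The projected control need not be optimal, because (4b) holds for every control. The comparison is thus avoided, together with the uniqueness argument and the case distinction.

The projection uses the fact that $z$ is free, as it is in the formulations of [1]. If a model is defined only on an open convex set of controls, the conclusion still holds for active sets given by (5) with nonzero gradients. This is shown in the Remark in Appendix B.

## APPENDIX A

### Definitions, main theorem and proof

**Definition 1:** A function $g$ on a convex set is *quasi-concave* if

$$g(\alpha x+(1-\alpha)y)\ge\min[g(x),g(y)]$$

for all $x,y$ in the set and all $\alpha\in(0,1)$.

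**Definition 2:** The function $\psi^k$ is given by (2). The nonempty set $AS(k)$ is *active at* $\theta$ if all the constraints of (3) hold with equality at some optimal solution. As shown after (3), this implies (4a) and (4b).

**Theorem 1:** Let $T$ be convex, and let $AS(k)$ be active at every point of $T$. If the functions $f_j$, $j\in AS(k)$, are jointly quasi-concave on $\mathbb R^{n_z}\times T$, then $\psi^k$ is quasi-concave on $T$.

*Proof:* Let $\theta=\alpha\theta^1+(1-\alpha)\theta^2$, with $\theta^1,\theta^2\in T$ and $0<\alpha<1$. Let $(z,u)$ be any solution of $f_j(z,\theta)=u$, $j\in AS(k)$.

Take $z^2$ from (4a) at $\theta^2$, and define $w$ by

$$z=\alpha w+(1-\alpha)z^2 .$$

By (4b) at $\theta^1$, some $j\in AS(k)$ has $f_j(w,\theta^1)\ge\psi^k(\theta^1)$. For this $j$,

$$u=f_j(z,\theta)\ \ge\ \min[f_j(w,\theta^1),\,f_j(z^2,\theta^2)]\ \ge\ \min[\psi^k(\theta^1),\,\psi^k(\theta^2)].$$

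By (2), the infimum of all such $u$ is $\psi^k(\theta)$. ∎

### Consequences for the subproblems

For a nominal point $\theta^N\in T$ and deviations $\Delta\theta^\pm\ge0$, let

$$T(\delta)=\{\theta\in T\mid \theta^N-\delta\Delta\theta^-\le\theta\le\theta^N+\delta\Delta\theta^+\}.$$

For the flexibility index, $T$ is the whole convex parameter domain under consideration.

**Corollary 1:** Under the hypotheses of Theorem 1:

(a) The maximizers of $\psi^k$ on $T$ form a convex set, and a strict local maximizer is the only global maximizer.

(b) Every local solution of

$$\min_{\theta,\delta}\{\delta\mid \psi^k(\theta)\ge0,\ \theta\in T(\delta),\ \delta\ge0\}$$

is global. If $\psi^k$ is continuous and $\psi^k(\theta^N)\le0$, then imposing $\psi^k(\theta)=0$ leaves the optimal value unchanged.

*Proof:* (a) The maximizers form an upper level set, which is convex by Theorem 1. If $\theta\ne\theta^*$ and $\psi^k(\theta)\ge\psi^k(\theta^*)$, then $\psi^k\ge\psi^k(\theta^*)$ on the segment between them. Hence $\theta^*$ is not a strict local maximizer.

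(b) The objective is linear and, by Theorem 1, the feasible set is convex. Under the additional assumptions, let $(\theta,\delta)$ be feasible. The segment from $\theta^N$ to $\theta$ lies in $T(\delta)$ and contains a zero of $\psi^k$, so the same $\delta$ is feasible with equality. ∎

## APPENDIX B

### Active sets given by the Kuhn–Tucker conditions

Here $n_z\ge1$. (When $n_z=0$, the active sets of [1] are single constraints and $\psi^k=f_j$.) The arguments are classical and are included to make the paper self-contained. Proposition 1 is a sufficiency result of the type due to Arrow and Enthoven [10]. For the count of active constraints in Proposition 2, see [3, 11].

**Proposition 1:** Fix $\theta$. Let each $f_j$, $j\in AS(k)$, be differentiable in $z$ on an open convex set $Z$, and quasi-convex or strictly quasi-convex (in either sense) there. If $(z^*,u^*,\lambda)$ satisfies (5) with $z^*\in Z$ and all gradients nonzero, then

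$$\max_{j\in AS(k)} f_j(z,\theta)\ge u^*\quad\text{for all } z\in Z.$$

In particular, for $Z=\mathbb R^{n_z}$ the set $AS(k)$ is active at $\theta$, and $\psi^k(\theta)=u^*$.

*Proof:* Let $W\subseteq Z$ be the open set on which all these $f_j$ are less than $u^*$, and put $a_j=\nabla_zf_j(z^*,\theta)$. For $w\in W$, each $f_j$ is at most $u^*$ on the segment from $z^*$ to $w$, so $a_j^T(w-z^*)\le0$. The sum of these numbers with weights $\lambda_j$ is zero.

Fix $i$ with $\lambda_i>0$. Then $a_i^T(w-z^*)=0$ for all $w\in W$. The open set $W$ thus lies in a hyperplane, and so it is empty. ∎

**Remark (restricted controls):** Suppose that (H1) and (H2) hold only on $Z\times T$, with $Z$ open and convex and the $f_j$ differentiable in $z$. Restrict (2) to $z\in Z$. Suppose also that for each $\theta\in T$, (5) has a solution $z(\theta)\in Z$ with nonzero gradients.

By Proposition 1, the common value of the constraints at $z(\theta)$ is $\psi^k(\theta)$. The same proposition, applied to the quasi-convex functions $-f_j$, gives $\psi^k(\theta)\ge\min_j f_j(z,\theta)$ for all $z\in Z$. Now take

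$$\theta=\alpha\theta^1+(1-\alpha)\theta^2,\qquad z=\alpha z(\theta^1)+(1-\alpha)z(\theta^2).$$

By (H1), $\min_j f_j(z,\theta)\ge\min[\psi^k(\theta^1),\psi^k(\theta^2)]$. Hence $\psi^k$ is again quasi-concave.

**Proposition 2:** Fix $\theta$, and let $|J|\ge n_z+1$. Let each $f_j$, $j\in J$, be differentiable and quasi-convex or strictly quasi-convex in $z\in\mathbb R^{n_z}$. Assume that any $n_z$ of the gradients are linearly independent at every $z$, and that the minimum in (1) is attained.

Then $u=\psi(\theta)$ if and only if there is a $z$ with $f_j(z,\theta)\le u$ for all $j\in J$ at which (5) holds for some set of $n_z+1$ constraints.

*Proof:* Given such a $z$, the inequalities yield $\psi(\theta)\le u$, and Proposition 1 yields $\psi(\theta)\ge u$.

Conversely, let $z$ attain the minimum in (1), and consider the gradients of the constraints with $f_j(z,\theta)=\psi(\theta)$. Their convex hull contains the origin. Otherwise a separating hyperplane would give a direction in which all these constraints decrease, and a short step would lower the maximum.

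By Carathéodory's theorem, a point of a convex hull in $\mathbb R^{n_z}$ is a convex combination of at most $n_z+1$ of the generating points. Linear independence excludes a representation of the origin with fewer gradients. This gives (5) for exactly $n_z+1$ constraints. ∎

Formulation (P1) of [1] expresses the conditions of Proposition 2 with binary variables. Hence, if these hypotheses hold throughout $T$ and the bound on the slacks is valid, maximizing $u$ in (P1) gives $\chi$.
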